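# The Hard Regime of Heterogeneous Stochastic Block Models Begins at Ambient Degree $\frac14\log^2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heterogeneous stochastic block model, communities of any number, size and density are planted in an ambient graph of edge probability $q$. We ask how large the ambient degree $nq$ can be before some recoverable configuration becomes computationally hard. The answer is $\frac14\log^2 n$. Up to this value, one polynomial-time algorithm attains the information-theoretic threshold for exact recovery, for any mixture of sizes and densities. Above it, we give a recoverable configuration that defeats polynomials of degree $n^{\Omega(1)}$. It consists of two communities of very different sizes and equal relative density. We exclude only communities that are above the connectivity threshold yet merely a constant factor denser than the ambient graph; these have size $\Omega(n/\log n)$. We also show that the convex program of Jalali, Han, Dumitriu and Fazel fails on their example with communities of size $\sqrt{\log n}$, which the new algorithm recovers.

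## 1 Introduction

A block model may be impossible to recover, easy to recover, or *hard*: recoverable, but apparently not in polynomial time. Jalali, Han, Dumitriu and Fazel [JHDF15] studied these regimes without restricting the communities. Their most striking examples place tiny dense communities beside large sparse ones, in an ambient graph of logarithmic degree. They also remarked that recovery requires all communities but one to be connected.

This generality allows us to fix the ambient graph alone and let the communities be as awkward as possible. *For which ambient degrees is the hard regime empty?* As we will see, this amounts to asking when connectivity is already enough for an efficient algorithm.

### 1.1 The Model and Exact Recovery

The $n$ vertices are partitioned uniformly at random into classes $V_0,\dots,V_r$ of sizes $n_0,\dots,n_r$. Edges appear independently, with probability $p_k\ge q$ inside $V_k$ and $q$ between classes. We write $A$ for the graph and its adjacency matrix.

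The classes $V_1,\dots,V_r$ are *communities*, of size at least 2. The class $V_0$ is the *background* and may be empty. In [JHDF15] it has $p_0=q$; allowing $p_0>q$ lets any one community play this role.

The parameters form a *configuration*, which depends on $n$. It is *recoverable* if some estimator returns the partition with high probability (w.h.p.), meaning with probability $1-o(1)$. Put
$$L=\log n,\qquad \rho_k=n_k(p_k-q),\qquad \theta_k=\frac{p_k-q}{1-q},\qquad \pi_k=(1-\theta_k)^{n_k-1}.$$
Here $\rho_k$ is the *relative density* of [JHDF15]. The graph is the union of an ambient graph $G\sim\mathcal G(n,q)$ and of $H=\bigcup_kH_k$, where the $H_k\sim\mathcal G(n_k,\theta_k)$ live on the classes and all these graphs are independent. A vertex is isolated in $H_k$ with probability $\pi_k$. For small $p_k$ we have $-\log\pi_k\approx\rho_k$, so $H_k$ becomes connected at $\rho_k\approx\log n_k$.

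### 1.2 Related Work

**Computational gaps.** Chen and Xu [CX16] mapped the regimes for identical communities. There is no gap for a fixed number of linear-size communities [AS15].

The closest question to ours is that of Hajek, Wu and Xu [HWX18]. For one community with $p/q$ bounded, they find that belief propagation stops being optimal at size $\Theta(n/\log n)$, where the ambient degree is of order $\log^2n$.

For identical communities, Chin, Mossel, Sohn and Wein [CMSW25] show that the Kesten–Stigum bound $\rho^2=nq$ is the low-degree threshold for weak recovery at sizes above $\sqrt n$, and that it can be beaten at smaller sizes; see also [CGV25].

**Unequal sizes.** Removing communities one after another goes back to [ACX13]. The gap-free version in [ZC24] assumes a common $p$ and needs $\rho_k^2\gtrsim np\log n$. The conditions for convex recovery in [JHDF15] include $\rho_{\min}^2\gtrsim\max\{nq,\max_k n_kp_k(1-p_k)\}$. Small dense communities can be found from common neighbors [GD25]. None of these reaches the connectivity threshold at all sizes.

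**Borrowed ideas.** Our use of short paths follows the log-density principle of [BCCFV10] and the walk counts of [CMSW25]. We also use the outlier transition of deformed Wigner matrices [FP07], recursive spectral cuts [KVV04], and the low-degree method [HS17, BBKMW21]. Two unequal communities with equal degrees were studied, at linear sizes, in [CLM16].

### 1.3 This Paper

We prove the following.

- If $nq\le\frac14\log^2n$, connectivity with an arbitrarily small margin suffices for efficient recovery (Theorem 1). The algorithm does not know $r$, the $n_k$ or the $p_k$.
- For any constant larger than $\frac14$, a low-degree barrier appears (Theorem 2).
- Connectivity is necessary (Theorem 3), so the hard regime begins at $\frac14\log^2 n$ (Corollary 4).

The constant has a short explanation. Communities smaller than $\sqrt n$ can be found through short paths, even far below the Kesten–Stigum bound. A connected community larger than $\sqrt n$ has $\rho_k\ge\frac12\log n$. This guarantees the Kesten–Stigum condition exactly when $nq\le\frac14\log^2n$. The main work is to lose no constant when communities of all scales are present together.

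### 1.4 Examples

The computations are in Appendix C.

| Example | Feature | Outcome |
|---|---|---|
| 1 | sizes $\sqrt{\log n}$ and $\sqrt n$ | easy, but the convex program fails |
| 2 | all scales at once | easy at $nq=\frac14\log^2n$ |
| 3 | identical communities | no gap up to $nq=\log^2n$ |

**Example 1** (Example 3 of [JHDF15]). Take a few communities of size $\sqrt L$ and constant density. Divide the other vertices into communities of size about $\sqrt n$ and density $\alpha L/\sqrt n$, and let $q=\Theta(L/n)$. Recovery is efficient for $\alpha>1$ and impossible for $\alpha<1$. The nuclear norm program of [JHDF15] fails for every $\alpha$, contrary to what is claimed there (Proposition 10).

**Example 2.** Let $nq=L^2/4$. For each power of two between $\log L$ and $n/L^2$, plant one community of that size with $\rho_k=2\log n_k$. All are recovered efficiently, although those smaller than $n^{1/4}$ lie below the Kesten–Stigum bound.

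**Example 3.** If identical communities cover the graph, connectivity suffices up to $nq=L^2$. The constant $\frac14$ is therefore an effect of heterogeneity.

## 2 Main Results

Fix $c>0$ and $0<\epsilon\le1/10$, and let $\omega\to\infty$ with $\omega\le L$. We use four conditions.

- **(A1)** $nq\le cL^2$, $\min_{k\ge1}n_k\ge\omega$, and $\min_{k\ge1}p_k/q\to\infty$.
- **(A2)** $\sum_{k\ge1}n_k\pi_k^{1-\epsilon}\to0$.
- **(A3)** Either $n_0<\omega/2$ or $\rho_0\le(1+\epsilon/4)\log n_0$.
- **(A4)** For each $k\ge1$, either $n_k\le n^{1/2-\epsilon/8}$ or $\rho_k\ge(1+\epsilon/2)\sqrt c\,L$.

Condition (A2) is connectivity with a margin, and (A3) describes the one class that need not be connected. Solving $n_k\pi_k^{1-\epsilon}\le1$ for $\theta_k$ gives, for large $n$,
$$\rho_k\ge(1+\epsilon)\log n_k\qquad(k\ge1).\tag{2.1}$$
Since $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$, **condition (A4) follows from (A1) and (A2) when $c\le\frac14$.**

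### 2.1 Efficient Recovery

**Theorem 1.** *Under (A1)–(A3), the configuration is recoverable. If (A4) also holds, and in particular if $c\le\frac14$, the algorithm below recovers it in polynomial time from $A,q,c,\epsilon,\omega$.*

We count eigendecompositions as polynomial-time operations. The constants $\eta,K_0,\delta$ below depend only on $c,\epsilon$ and are chosen in Appendix A. The algorithm accepts communities one at a time, and $U$ denotes the set of vertices not yet assigned.

**The matrix.** Let $d=cL^2$. Draw, once, an independent graph $G^\flat\sim\mathcal G(n,q)$ and a symmetric matrix $Z$ with zero diagonal and independent uniform entries $\pm\sqrt{d/n-q(1-q)}$. Form $A'$ from $A$ by replacing the diagonal block of each accepted community with the same block of $G^\flat$. With $J$ the all-ones matrix, set
$$M=A'-q(J-I)+Z.$$

**The candidates.** For each $j$, form the projector onto the top $j$ eigenvectors of $M$. For each of its rows, each superlevel set $T\subseteq U$ of that row restricted to $U$, and each integer $\Delta\le n$, do the following.

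1. Delete from $T$ the vertices of degree greater than $\Delta$ in $A[T]$.
2. Split what remains recursively by spectral sweep cuts, down to single vertices.
3. Starting from each piece of this recursion, repeatedly add a vertex of $U$ having the most neighbors in the current set.

Every set encountered is a *candidate*. There are polynomially many.

**The test.** Let $B\subseteq U$ have size $s$. Let $a$ be the average degree of $A[B]$ and $\lambda_2(B)$ its second smallest Laplacian eigenvalue. Then $B$ *passes at level $\tau$* if:

- **(T1)** $s\ge\omega$ and $a\ge(1+\epsilon/2)\log s$;
- **(T2)** $a\ge\max\{\tau,K_0sq\}$;
- **(T3)** $A[B]$ has maximum degree at most $11a$, and $\lambda_2(B)\ge\eta^2a/1000$;
- **(T4)** every vertex of $U\setminus B$ has fewer than $\eta a/2$ neighbors in $B$.

> **Recovery algorithm**
>
> **Step 1 (dense communities).** While $\lambda_{\max}(M)\ge\delta L^2$, accept a candidate that passes at level $\lambda_{\max}(M)/4$. Stop if there is none.
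>
> **Step 2 (small communities).** Let $\ell=\lfloor(\frac12-\frac{\epsilon}{16})L/\log L\rfloor$ and $m=\lceil30/\epsilon\rceil$. For each pair $u,v\in U$, start from $A[U]$ and, $m$ times, find a shortest $u$–$v$ path and delete its edges. *Link* $u$ and $v$ if all $m$ paths exist and have length at most $\ell$. Accept each component of the link graph that passes at level $L/3$, or that has size at most $n^{1/3}$ and satisfies (T1).
>
> **Step 3 (the rest).** While some candidate passes at level $L/3$, accept it. Return the accepted sets, with $U$ as the background.

### 2.2 Recoverable Models That Are Hard

**Theorem 2.** *Let $c>\frac14$ and $\frac12<\beta<\alpha<\min\{1,\sqrt c\}$. Consider the configuration*
$$r=1,\qquad n_1=\lfloor n^\beta\rfloor,\qquad \rho_0=\rho_1=\alpha L,\qquad nq=cL^2 .$$
*Let $\mathbb P$ be the law of its graph, and let $\mathbb Q=\mathcal G(n,q+\alpha L/n)$.*

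1. *Conditions (A1)–(A3) hold for small $\epsilon$, so the configuration is recoverable.*
2. *A polynomial-time recovery algorithm would distinguish $\mathbb P$ from $\mathbb Q$ w.h.p. in polynomial time.*
3. *For some constants $c',C>0$, every polynomial $f$ of degree at most $c'n^{2\beta-1}$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*

Part 3 is the standard low-degree evidence that no such test exists. It is not a lower bound against all algorithms.

The two theorems also match at intermediate sizes. If every community must have size at least $n^\beta$, with $\frac12<\beta<1$, then (2.1) gives (A4) for $c\le\beta^2$, and Theorem 2 applies for $c>\beta^2$.

### 2.3 When Recovery Is Impossible

The following is a quantitative form of the connectivity remark in [JHDF15].

**Theorem 3.** *Let $k^*$ maximize $n_k\pi_k$ over the nonempty classes. If the configuration is recoverable, then $\sum_{k\ne k^*}n_k\pi_k\to0$.*

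### 2.4 Partial Observations and the Threshold

Keeping each edge with probability $\gamma$ replaces $(p_k,q)$ by $(\gamma p_k,\gamma q)$. Call a configuration *recoverable with slack* if it is still recoverable after this thinning, for some fixed $\gamma<1$.

Call it *regular* if $p_k/q\to\infty$ uniformly over the classes with $\rho_k>\log n_k$. When $nq=O(L^2)$, classes of size $o(n/L)$ never violate regularity.

**Corollary 4.** *If $nq\le\frac14\log^2n$, every regular configuration that is recoverable with slack can be recovered in polynomial time, given its parameters and $\gamma$. For every $c>\frac14$, some regular configuration with $nq=c\log^2n$ is recoverable with slack and has the low-degree barrier of Theorem 2.*

## 3 Future Directions

**Irregular configurations.** For communities of size $\Omega(n/\log n)$ with $p_k=O(q)$, the threshold is of Chernoff–Hellinger type [AS15]. We expect Corollary 4 to hold for them too, but have not proved it.

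**A featureless background.** Our hard example hides the degrees of a small community by using $p_0>q$. If $p_0=q$ is imposed, the factor $e$ gained by belief propagation in [HWX18] suggests that the constant becomes $e/4$.

## A Proofs for Efficient Recovery

Assume (A1)–(A3) and take $n$ large. Constants $C$ may depend on $c,\epsilon$ but not on $\delta$. All $o(\cdot)$ terms are uniform in $k$. Note that $\rho_0\le2L$ and $\rho_k\le n_k\theta_k=(1+o(1))\rho_k$.

Write $u_k=\mathbf 1_{V_k}/\sqrt{n_k}$, omitting $u_0$ if $V_0$ is empty. Let $S\subseteq\{1,\dots,r\}$ index the communities not yet accepted. Our estimates hold simultaneously for every $S$, so the order of acceptance does not matter.

We use four standard tools.

**Norms.** Let $X$ be symmetric of dimension at most $n$, with independent centered entries bounded by 2. If the variances in each row sum to at most $v$, then $\|X\|\le C\sqrt{v+L}$ with probability at least $1-n^{-3}$ ([BvH16, Corollary 3.12], with symmetrization). If $X$ is $n\times n$ with variances at most $d/n$, where $d=cL^2$, then $\|X\|\le(2+o(1))\sqrt d$ w.h.p. [BBK20, Theorem 2.6 and (2.4)].

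**Talagrand's inequality** [Tal96]. A convex $\Lambda$-Lipschitz function of independent variables in $[-2,2]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(64\Lambda^2)}$.

**Cheeger's inequality** [Moh89]. In a graph with $s$ vertices and maximum degree at most $\Delta$, every cut has $e(X,X^c)\ge\lambda_2|X||X^c|/s$. The sweep cut of the second Laplacian eigenvector has $e(X,X^c)\le\sqrt{2\Delta\lambda_2}\min\{|X|,|X^c|\}$. For a disconnected graph we split off a component.

**Chernoff bounds.** A binomial with mean at most $t/R$, where $R\ge1$, is at least $t$ with probability at most
$$e^{-t(\log R-1+1/R)}\le(e/R)^t.\tag{A.1}$$
For $0<x<1$, put $\psi(x)=1-x+x\log x$. Then
$$\Pr[\operatorname{Bin}(N,\theta)\le xN\theta]\le(1-\theta)^{\psi(x)N}.\tag{A.2}$$
To see this, expand the Chernoff exponent $D_{\rm KL}(x\theta\|\theta)$ in $\theta$. The coefficient of $\theta^j/j$ is $\psi(x)$ for $j=1$, and $1-x-x\frac{1-x^{j-1}}{j-1}\ge\psi(x)$ for $j\ge2$.

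### A.1 Typical Graphs

Choose $0<\eta<1/2$ with $\psi(2\eta)\ge1-\epsilon/4$. For $k\ge1$, write $H_k=H_k'\cup H_k''$ with independent parts of edge probabilities
$$\theta_k'=1-(1-\theta_k)^{1-\epsilon/2}\ge\theta_k/2,\qquad\theta_k''=1-(1-\theta_k)^{\epsilon/2}\ge\epsilon\theta_k/2.$$

**Lemma 5.** *The following hold w.h.p.*

- **(P1)** *For $k\ge1$ and $X\subseteq V_k$, at least $\eta\theta_k|X||V_k\setminus X|$ edges of $H'_k$ leave $X$. The graph $H_k$ has maximum degree at most $10\rho_k$ and average degree at least $(1-\epsilon/5)\rho_k$.*
- **(P2)** *Any $s$ vertices span at most $4s(sq+\log L)$ edges of $G$, and at most $Cs$ if $s\le n/L^3$.*
- **(P3)** *If $k\ge1$ and $\rho_k\ge L/10$, every vertex has $o(\rho_k)$ $G$-neighbors in $V_k$.*
- **(P4)** *$\|H_k-\theta_kJ\|\le C\sqrt{\rho_k+L}$ for $k\ge1$.*
- **(P5)** *Every subset of $V_0$ of size $s\ge\omega/2$ has average $H$-degree at most $(1+0.4\epsilon)\log s$.*
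- **(P6)** *If $n_k>n^{1/2-\epsilon/8}$ and $\rho_k\le L^2$, every subset of $V_k$ of size at most $n^{1/3}$ has average $H$-degree at most 80.*

*Proof.* (P1). By (A.2), a given set of size $s\le n_k/2$ violates the cut bound with probability at most $(1-\theta_k)^{(1-3\epsilon/4)s(n_k-s)}$. The sets with $s\le\epsilon n_k/4$ contribute at most
$$\sum_{s\ge1}(n_k\pi_k^{1-\epsilon})^s\le2n_k\pi_k^{1-\epsilon}.$$
The others contribute at most $2^{n_k}\pi_k^{\epsilon n_k/10}\le\pi_k$, because $\pi_k\le1/n_k$ and $n_k\ge\omega$.

The maximum degree bound is trivial if $\theta_k>1/2$. Otherwise it fails with probability at most $n_ke^{-12\rho_k}\le n_k\pi_k$, by (A.1). The average degree bound fails with probability at most $\pi_k^{\psi(1-\epsilon/10)n_k/2}\le\pi_k$. Now sum over $k$ using (A2).

(P2). Put $x=s/n$. Some $s$-set spans $ts$ edges with probability at most $[(e/x)(esq/2t)^t]^s$. If $x\ge L^{-3}$, take $t=4(sq+\log L)$; the bracket is at most $e/L$. If $x\le L^{-3}$, then $sq\le cx^{1/3}$, and $t=\max\{6,2c\}$ makes the bracket at most $ex$. Sum over $s$.

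(P3). For fixed $\xi>0$, a vertex has $\xi\rho_k$ such neighbors with probability at most $(en_kq/\xi\rho_k)^{\xi\rho_k}\le n^{-3}$, by (A1).

(P4) is the norm bound.

(P5). We may assume $n_0\ge\omega/2$. Put $x=s/n_0$. As $(\log y)/\sqrt y$ decreases for $y\ge8$, we have $x\log n_0\le\sqrt x\log s$. An $s$-set therefore spans at most $\frac s2(1+\epsilon/3)\sqrt x\log s$ edges in expectation. Apply (A.1) with $R=\frac{1+0.4\epsilon}{1+\epsilon/3}x^{-1/2}$. The failure probability is at most $(e/x)^{-c_\epsilon s\log s}$ for some $c_\epsilon>0$. There are at most $(e/x)^s$ sets, so the total is at most $\sum_{s\ge\omega/2}e^{-s}=o(1)$.

(P6). Here $s\theta_k\le n^{-1/10}$. Some $s$-set spans $40s$ edges with probability at most $(n\cdot n^{-4})^s$. ∎

By (P1) and (2.1), every community satisfies (T1).

**Lemma 6.** *Restrict $A$ to the classes with $\rho_k\le L^2$. The following hold w.h.p.*

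1. *No two vertices in different classes are joined by $m$ edge-disjoint paths of length at most $\ell$.*
2. *Suppose $k\ge1$ and $n_k\le n^{1/2-\epsilon/8}$. For every union $F$ of at most $m$ paths of length at most $\ell$, the graph $H_k$ with the edges of $F$ deleted has diameter at most $\ell$.*

*Proof.* (1) Expected degrees are at most $(c+1)L^2$, and a path between different classes uses an edge of probability $q$. Sum over the length, the position of that edge, and the two remaining subpaths. The expected number of paths joining a given pair is at most
$$\ell^2q\,((c+1)L^2)^\ell\le n^{-\epsilon/8+o(1)}\le n^{-\epsilon/10}.$$
Edge-disjoint paths appear independently, so the expected number of $m$-tuples is at most $n^{-3}$. Sum over pairs.

(2) Write $\rho=\rho_k$, which tends to infinity, and $\Gamma=H_k'-F$. Since $F$ has maximum degree at most $2m$, (P1) shows that at least $\eta\rho|X|/4$ edges of $\Gamma$ leave any $X$ with $|X|\le n_k/2$. Balls in $\Gamma$ therefore grow by a factor $1+\eta/40$ per step until they exceed half of $V_k$. The diameter is $O(\log n_k)$, which settles the case $n_k\le L^{16}$.

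Let $n_k>L^{16}$. We claim that balls of size at most $\sqrt{n_k}L^2$ grow by a factor $\rho^{1-\epsilon/16}$ per step. If one does not, the next ball has size $y\in[\eta\rho/4,\sqrt{n_k}L^4]$ and spans at least $ty$ edges of $H'_k$, where $t=\eta\rho^{\epsilon/16}/4\to\infty$. In this range $y\theta_k\le2n_k^{-1/8}$. By (A.1), such a set exists with probability at most
$$\sum_{y\ge\eta\rho/4}n_k^{(1-t/8)y}\le e^{-3\rho}\le\pi_k.$$
These probabilities sum to $o(1)$, which proves the claim for all $k$ and $F$ at once. Hence all balls of radius
$$h=\left\lceil\frac{\log(\sqrt{n_k}L^2)}{(1-\epsilon/16)\log\rho}\right\rceil$$
have at least $\sqrt{n_k}L^2$ vertices.

Condition on $H_k'$, and fix two centers and a union $F$ of paths in the complete graph. If the two balls are disjoint, at least $n_kL^4-m\ell$ pairs outside $F$ join them. The graph $H_k''$ misses all these pairs with probability at most $e^{-L^4}$. There are only $e^{O(L^2)}$ choices of the centers and $F$, so w.h.p. the diameter is always at most $2h+1$. Since $\rho\ge\log n_k$,
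$$2h+1\le(1+o(1))\frac{1/2-\epsilon/8}{1-\epsilon/16}\cdot\frac L{\log L}\le\ell.\qquad∎$$

### A.2 Recognizing and Finding a Community

The next two lemmas are deterministic given Lemma 5. In both, $U=V_0\cup\bigcup_{k\in S}V_k$.

**Lemma 7.** *Let $K_0$ be a large constant. Suppose that $\tau\ge L/3$ and that the bound in (P4) is at most $\tau/4$ for all $k\in S$. Then every set passing at level $\tau$ is a community. Conversely, $V_k$ passes if $k\in S$ and $(1-\epsilon/5)\rho_k\ge\tau$.*

*Proof.* We begin with the converse. By (P1) and (P3), $A[V_k]$ has average degree $a\ge(1-\epsilon/5)\rho_k$ and maximum degree at most $(10+o(1))\rho_k$. Cheeger's inequality for its subgraph $H_k$ gives
$$\lambda_2(V_k)\ge\frac{(\eta\rho_k/2)^2}{20\rho_k}=\frac{\eta^2\rho_k}{80}.$$
This proves (T3). Conditions (T2) and (T4) follow from (A1) and (P3).

Now let $B$ pass. Put $c_1=\eta^2/1000$ and $\xi=5/K_0$. By (P2) and (T2), $B$ spans at most $\xi sa$ edges of $G$. Let $B_l=B\cap V_l$, and let $B_k$ be the largest of these parts. Edges between parts belong to $G$, so
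$$2\xi sa\ge\sum_le(B_l,B\setminus B_l)\ge c_1a\,(s-|B_k|).$$
Thus $s-|B_k|\le2\xi s/c_1$. By the maximum degree bound, the average $H$-degree of $B_k$ is at least $(1-44\xi/c_1-2\xi)a$. Choose $K_0$ so that this is at least $(1-\epsilon/20)a$, and so that $|B_k|\ge s/2$.

Since $(1-\epsilon/20)(1+\epsilon/2)>1+0.4\epsilon$, conditions (T1) and (P5) exclude $k=0$. Then (P4) gives $\theta_k|B_k|\ge a/2$. If $B_k\ne V_k$, (P1) provides a vertex of $V_k\setminus B_k$ with at least $\eta a/2$ neighbors in $B$, contradicting (T4).

So $V_k\subseteq B$. It follows that $\rho_k\ge a/3\ge L/10$ and, by (P1), that $a\ge\rho_k/3$. The set $X=B\setminus V_k$ now satisfies
$$c_1a|X|/2\le e(X,V_k)\le o(\rho_k)|X|,$$
so it is empty. ∎

**Lemma 8.** *Fix $K\ge1$. Let $\Pi$ project onto top eigenvectors of $M$, and let $\emptyset\ne S'\subseteq S$. Suppose that $\operatorname{rank}\Pi\le K|S'|$, and that $\rho_k\ge L/3$ and $u_k^\top\Pi u_k\ge1/K$ for all $k\in S'$. Then $V_k$ is a candidate for some $k\in S'$.*

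*Proof. A good row.* The rows $\Pi_i$ satisfy
$$\sum_{k\in S'}\sum_{i\in V_k}\frac{\langle\Pi_i,u_k\rangle}{\sqrt{n_k}}\ge\frac{|S'|}K,\qquad\sum_{k\in S'}\sum_{i\in V_k}\frac{\|\Pi_i\|}{\sqrt{n_k}}\le\sqrt{|S'|\operatorname{rank}\Pi}\le\sqrt K|S'|.$$
So some normalized row $x$ has $\langle x,u_k\rangle\ge K^{-3/2}$ for some $k\in S'$. Put $K_1=4K^3$ and $T=\{j\in U:x_j\ge(K_1n_k)^{-1/2}\}$. Then $|T|\le K_1n_k$. The coordinates in $T$ contribute at least $K^{-3/2}/2$ to $\langle x,u_k\rangle$, so Cauchy–Schwarz gives $|T\cap V_k|\ge n_k/K_1$.

*Trimming.* Take $\Delta=\min\{n,\lfloor20\rho_k\rfloor\}$. By (P2) and (A1), $T$ spans $o(\rho_kn_k)$ edges of $G$. Each deleted vertex of $V_k$ meets at least $9\rho_k$ of them. The trimmed set $T_0$ therefore contains $s_0\ge n_k/(2K_1)$ vertices of $V_k$.

*Splitting.* Put $\phi=1/(50K_1^3)$. While $\lambda_2(T_j)<\phi^2\rho_k/40$, let $T_{j+1}$ be the side of the sweep cut that contains more of $V_k$. This cut has at most $\phi\rho_k|T_j\setminus T_{j+1}|$ edges. All the cuts together thus have at most $\phi\rho_k|T|\le\rho_kn_k/(50K_1^2)$ edges.

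Suppose $|T_j\cap V_k|$ drops below $s_0/2$. The first time it does, it is at least $s_0/4$. By (P4), the number of edges already cut inside $V_k$ is then at least
$$\theta_ks_0^2/8-Cn_k\sqrt{\rho_k+L}\ge\rho_kn_k/(40K_1^2),$$
a contradiction. So the process ends at a piece $T_*$ with $|T_*\cap V_k|\ge n_k/(4K_1)$ and $\lambda_2(T_*)\ge\phi^2\rho_k/40$.

For $X=T_*\setminus V_k$, Cheeger's inequality gives $e(X,V_k)\ge\lambda_2(T_*)|X|/(4K_1^2)$. By (P3), $X$ is empty.

*Growing.* Suppose $T_*\subseteq Y\subsetneq V_k$. By (P1), some vertex of $V_k\setminus Y$ has at least $\eta\rho_k/(4K_1)$ neighbors in $Y$. Vertices outside $V_k$ have $o(\rho_k)$. Hence the greedy sequence passes through $V_k$. ∎

### A.3 The Spectrum Near the Kesten–Stigum Bound

Let $\hat G$ agree with $G^\flat$ inside each of $V_1,\dots,V_r$ and with $G$ elsewhere. Put $W=\hat G-q(J-I)+Z$. Its entries above the diagonal are i.i.d., centered, bounded by 2, and of variance $d/n$. It does not depend on $S$. By the norm bounds, w.h.p., for every $S$,
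$$M=W+\sum_{k\in S\cup\{0\}}\rho_ku_ku_k^\top+E,\qquad\|W\|\le(2+o(1))\sqrt d,\qquad\|E\|\le C\sqrt{\rho^*+L},\tag{A.3}$$
where $\rho^*=\max_{k\in S\cup\{0\}}\rho_k$. Indeed, $E$ is block diagonal. For $k\in S\cup\{0\}$ its block is that of $A-\hat G-(p_k-q)J$, whose off-diagonal entries are independent and centered with variance $O(\theta_k)$. Its other blocks vanish.

Put $\bar W=W/\sqrt d$, $b_k=\rho_k/\sqrt d$ and $z_k=b_k+1/b_k$. Define $g>0$ by
$$2+2g=(1+\epsilon/2)+(1+\epsilon/2)^{-1}.$$
The next lemma supplies an approximate eigenvector that is *exactly* orthogonal to the other classes. Their relative densities, however large, then have no effect on it.

**Lemma 9.** *W.h.p., for every $k\ge1$ with $1+\epsilon/2\le b_k\le10$, there is a vector $y$, orthogonal to all $u_l$ with $l\ne k$, such that*
$$\|y\|\le1/g,\qquad u_k^\top y=1/b_k+o(1),\qquad\|(z_kI-\bar W)y-u_k\|=o(1).$$

*Proof.* Drop the index $k$ from $u,b,z$. The event $\mathcal N=\{\|\bar W\|\le2+g\}$ holds w.h.p. On it, $zI-\bar W\succeq gI$, and we set $R=(zI-\bar W)^{-1}$. For a fixed unit vector $x$ and subspace $F$, define
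$$\Psi(x,F)=\max_{y\in F,\ \|y\|\le1/g}\ \big[2x^\top y-y^\top(zI-\bar W)y\big].$$
On $\mathcal N$ the bracket equals
$$x^\top Rx-(y-Rx)^\top(zI-\bar W)(y-Rx),\tag{A.4}$$
so $\Psi(x,\mathbb R^n)=x^\top Rx$ there. The function $\Psi$ is convex and $O(1/L)$-Lipschitz in the entries of $W$. By Talagrand's inequality, it is within $L^{-1/4}$ of its median with probability at least $1-n^{-3}$.

*The median of $\Psi(x,\mathbb R^n)$.* By symmetry,
$$\mathbb E\,x^\top\bar W^jx=\mathbb E(\bar W^j)_{11}+\big((\mathbf 1^\top x)^2-1\big)\mathbb E(\bar W^j)_{12}.$$
Since $d\to\infty$, Wigner's moment count shows that the first term tends to the $j$th semicircle moment $m_j$.

A walk contributing to $\mathbb E(W^j)_{12}$ uses each of its edges at least twice, and some edge an odd number of times. It therefore has $t\le(j-1)/2$ distinct edges and at most $t-1$ free vertices. Such walks contribute $O_j(n^{t-1}(d/n)^t)$, so the second term is $O_j(d^{-1/2})$.

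Restricting these expectations to $\mathcal N$ changes each by $o(1)$, by Cauchy–Schwarz and the moment of order $2j$. On $\mathcal N$, the series for $R$ converges geometrically. Therefore
$$\mathbb E[x^\top Rx\,\mathbf 1_{\mathcal N}]=\sum_jm_jz^{-j-1}+o(1)=1/b+o(1),$$
uniformly in $x$ and $b$. Since $x^\top Rx$ is bounded on $\mathcal N$ and $\Psi$ is concentrated, the median is $1/b+o(1)$.

*The other classes.* Let $\mathcal U=\operatorname{span}\{u_l:l\ne k\}$ and $N=n-n_k$. We claim that the projection of $Ru$ onto $\mathcal U$ tends to zero in probability. This is trivial if $N=0$. Otherwise let $w$ be the normalized indicator of $V_k^c$. Applying the previous step to $(u\pm w)/\sqrt2$ gives $w^\top Ru=o(1)$.

The orthogonal complement of $w$ in $\mathcal U$ has dimension at most $N/\omega$. It lies in the $(N-1)$-dimensional space of zero-sum vectors on $V_k^c$. The law of $\mathbf 1_{\mathcal N}Ru$ is invariant under permutations of $V_k^c$, so its second moment matrix is scalar on that space. Its projection onto the complement thus has expected squared norm $O(1/(g^2\omega))=o(1)$. This proves the claim.

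*Conclusion.* Insert the projection of $Ru$ onto $\mathcal U^\perp$ into (A.4). This shows that the median of $\Psi(u,\mathcal U^\perp)$ is also $1/b+o(1)$. By a union bound, w.h.p. both $\Psi(u,\mathbb R^n)$ and $\Psi(u,\mathcal U^\perp)$ equal $1/b+o(1)$ for every $k$. By (A.4), the maximizer $y$ for the latter satisfies $\|y-Ru\|=o(1)$. It has all the stated properties. ∎

### A.4 Proof of Theorem 1

Work on the events of Lemmas 5, 6 and 9 and of (A.3). Let $\delta\le1/2$ be a small constant.

**Step 1.** Suppose $\lambda_{\max}(M)\ge\delta L^2$. By (A.3), $\rho^*=(1+o(1))\lambda_{\max}(M)$ and $\|W+E\|\le\sigma:=C_\delta\rho^*/L$ for a constant $C_\delta$. For $0\le j\le j_0:=\lfloor L/(8C_\delta)\rfloor$, put
$$t_j=\rho^*-4\sigma j\ge\rho^*/2,\qquad S_j=\{k\in S:\rho_k\ge t_j\}.$$
All $t_j$ exceed $\rho_0$, and $1\le|S_0|\le\dots\le|S_{j_0}|\le n$. Hence some $j<j_0$ has $|S_{j+1}|\le n^{1/j_0}|S_j|$, where $n^{1/j_0}=O(1)$.

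Let $\Pi$ project onto the eigenvalues of $M$ that are at least $t_j-2\sigma$. Weyl's inequality gives $\operatorname{rank}\Pi\le|S_{j+1}|$. For $k\in S_j$ we have $\|(M-\rho_kI)u_k\|\le\sigma$, so $\|(I-\Pi)u_k\|\le1/2$.

By Lemma 8, some $V_k$ with $k\in S_j$ is a candidate. By Lemma 7 it passes, and only communities pass. Step 1 therefore accepts only communities, and it ends with $\rho^*\le2\delta L^2$. For small $\delta$, Lemma 7 applies from now on with $\tau=L/3$.

**Step 2.** By Lemma 6, each component of the link graph lies within one class, and each remaining community with $n_k\le n^{1/2-\epsilon/8}$ is a component. Such a community satisfies (T1). If its size exceeds $n^{1/3}$, it passes at level $L/3$ by (2.1) and Lemma 7. So all these communities are accepted.

Any other component of size at most $n^{1/3}$ fails (T1), by (P2) together with (P5) or (P6). Any larger accepted component is a community, by Lemma 7.

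**Step 3.** Every remaining community now passes at level $L/3$, and no other set does. Testing all subsets of $U$ therefore proves the first assertion of the theorem.

Assume (A4), and suppose $S\ne\emptyset$. Then $b_k\ge1+\epsilon/2$ for all $k\in S$. Choose $\delta$ so small that (A.3) gives $\|E\|/\sqrt d\le g^2/40$. Let $\Pi$ project onto the eigenvalues of $M/\sqrt d$ above $2+g$. By Weyl's inequality, $\operatorname{rank}\Pi\le|S|+1\le2|S|$.

Let $k\in S$. If $b_k>10$, then $\|(M/\sqrt d-b_kI)u_k\|\le3$, so $\|(I-\Pi)u_k\|\le3/7$. Otherwise take $y$ from Lemma 9. Orthogonality to the other classes gives
$$(M/\sqrt d-z_kI)y=(\bar W-z_kI)y+b_k(u_k^\top y)u_k+Ey/\sqrt d.$$
The first two terms cancel up to $o(1)$, so the norm is at most $g/30$. Since $z_k\ge2+2g$, we get $\|(I-\Pi)y\|\le1/30$. Consequently
$$\tfrac1{10}-o(1)\le u_k^\top y\le\|\Pi u_k\|/g+\tfrac1{30}.$$
In both cases $\|\Pi u_k\|\ge g/20$. Lemma 8 with $S'=S$ shows that some remaining community is a candidate. Step 3 thus continues until $S=\emptyset$ and $U=V_0$. ∎

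## B Proofs for Hardness and Non-recoverability

### B.1 Proof of Theorem 2

(1) We have $p_1/q\to\infty$, $\rho_0\le\log n_0$, and $n_1\pi_1^{1-\epsilon}=n^{\beta-(1-\epsilon)\alpha+o(1)}\to0$ for small $\epsilon$.

(2) Under $\mathbb P$, the set $V_1$ has average degree at least $L/2$ w.h.p. Under $\mathbb Q$, all sets of size $n_1$ have bounded average degree w.h.p., by (P2). It suffices to check the output of the algorithm.

(3) We follow the overlap calculation of [BBKMW21]. Put
$$x=n_1/n,\qquad \bar q=q+\alpha L/n,\qquad v=\frac{\mathbf 1_{V_1}-x\mathbf 1}{\sqrt{x(1-x)}}.$$
Then $u_0u_0^\top+u_1u_1^\top=(J+vv^\top)/n$. Because the relative densities are equal, the edge $ij$ has probability $\bar q+\alpha Lv_iv_j/n$.

The products $\chi_F=\prod_{ij\in F}(A_{ij}-\bar q)/\sqrt{\bar q(1-\bar q)}$, over edge sets $F$, form an orthonormal basis under $\mathbb Q$. Moreover,
$$\mathbb E_{\mathbb P}\chi_F=\mathbb E\prod_{ij\in F}\sqrt{\lambda/n}\,v_iv_j,\qquad\lambda=\frac{\alpha^2L^2}{n\bar q(1-\bar q)}\to\frac{\alpha^2}c<1.$$
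By Cauchy–Schwarz, it suffices to show that $\sum_{|F|\le D}(\mathbb E_{\mathbb P}\chi_F)^2=O(1)$, where $D$ is the degree bound. For an independent copy $v'$ of $v$,
$$\sum_{|F|=t}(\mathbb E_{\mathbb P}\chi_F)^2\le\frac1{t!}\,\mathbb E\left(\frac{\lambda\langle v,v'\rangle^2}{2n}\right)^t.\tag{B.1}$$
Indeed, expanding the right side gives the left side plus terms indexed by multigraphs, each a positive multiple of a square.

Let $\mu=nx^2\sim n^{2\beta-1}$ and $Y=(|V_1\cap V_1'|-\mu)/\sqrt\mu$. Then $\langle v,v'\rangle^2/n=Y^2/(1-x)^2$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [Hoe63, Theorem 4], and hence of the Poisson variable with the same mean. So for fixed $0<\xi\le1$ and $|s|\le\xi\sqrt\mu$,
$$\mathbb Ee^{sY}\le e^{(1+\xi)s^2/2}.$$
Use $Y^{2t}\le(2t/es)^{2t}e^{s|Y|}$ with $s=\sqrt{2t}$. For $1\le t\le\xi^2\mu/2$, this gives $\mathbb EY^{2t}\le2(2t/e)^te^{\xi t}$. Since $t!\ge(t/e)^t$, (B.1) is at most $2\big(\lambda e^\xi/(1-x)^2\big)^t$. For small $\xi$, these bounds have a bounded sum. ∎

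### B.2 Proof of Theorem 3

Reveal $G$ and $H$ to the estimator. Suppose two different classes contain vertices isolated in $H$. Exchanging these vertices changes the partition but not its posterior probability. The error probability is therefore at least half the probability of this event.

The number $N_k$ of isolated vertices of $H_k$ has mean $\mu_k=n_k\pi_k$. For $n_k\ge2$, the second moment inequality gives
$$\Pr[N_k>0]\ge\frac{\mu_k}{1+(n_k-1)(1-\theta_k)^{n_k-2}}\ge\frac{\min\{1,\mu_k\}}3=:h_k.$$
Here the denominator is at most $1+2\mu_k$ if $\theta_k\le1/2$, and at most 2 otherwise. The bound $\Pr[N_k>0]\ge h_k$ is trivial for $n_k=1$.

Sort the classes by decreasing $\mu_k$ and deal them alternately into two groups. In each group the $h_k$ sum to at least $h/2$, where $h=\sum_{k\ne k^*}h_k$. By independence, the error probability is at least $\frac12(1-e^{-h/2})^2$. Recoverability forces $h\to0$, which is the claim. ∎

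### B.3 Proof of Corollary 4

Let $\epsilon=\min\{1-\gamma,1/10\}$. Thinning replaces $\theta_k$ by a number at most $\gamma\theta_k$, and $1-\gamma\theta_k\ge(1-\theta_k)^{1-\epsilon}$. Theorem 3 for the thinned configuration gives a class $k^*$ with
$$\sum_{k\ne k^*}n_k\pi_k^{1-\epsilon}\le\sum_{k\ne k^*}n_k(1-\gamma\theta_k)^{n_k-1}\to0.$$
Since $\gamma<1$, it follows that $\omega:=\min\{L,\min_{k\ne k^*}n_k\}\to\infty$.

If $V_{k^*}$ satisfies (A3), take it as the background. Otherwise $n_{k^*}\ge\omega/2$ and $\rho_{k^*}>(1+\epsilon/4)\log n_{k^*}$, so $n_{k^*}\pi_{k^*}^{1-\epsilon/10}\to0$. In that case take an empty background, and use $\epsilon/10$ and $\omega/2$.

In either case (A2) and (A3) hold, and (A1) follows from (2.1) and regularity. Apply Theorem 1 with $c=\frac14$.

The configuration of Theorem 2 is regular, since $\rho_0\le\log n_0$ and $p_1/q\to\infty$. After thinning with $\beta/\alpha<\gamma<1$ it still satisfies (A1)–(A3) for small $\epsilon$, so it is recoverable with slack. ∎

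## C Computations for the Examples

The program of [JHDF15] maximizes $\langle A,Y\rangle$ subject to
$$\|Y\|_*\le n,\qquad\textstyle\sum_{i,j}Y_{ij}=\sum_kn_k^2,\qquad0\le Y_{ij}\le1.$$
Its target is $Y^\star=\sum_k\mathbf 1_{V_k}\mathbf 1_{V_k}^\top$.

**Proposition 10.** *If some edge leaves $V_1$ and $2e(V_2)/n_2^2<1/n_1$, then $Y^\star$ is not optimal.*

*Proof.* Let $j\notin V_1$ have a neighbor in $V_1$, and put
$$D=e_j\mathbf 1_{V_1}^\top+\mathbf 1_{V_1}e_j^\top-\frac{2n_1}{n_2^2}\mathbf 1_{V_2}\mathbf 1_{V_2}^\top.$$
For small $t>0$, the matrix $Y^\star+tD$ satisfies the sum and box constraints. Let $P$ project onto the range of $Y^\star$. The directional derivative of the nuclear norm is
$$\langle P,D\rangle+\|(I-P)D(I-P)\|_*=-2n_1/n_2<0,$$
so $Y^\star+tD$ is feasible. Finally, $\langle A,D\rangle\ge2-4n_1e(V_2)/n_2^2>0$. ∎

**Example 1.** Let $V_1$ be a tiny community and $V_2$ a large one. W.h.p. an edge leaves $V_1$, while $n_1p_2\to0$. So Proposition 10 applies. It applies in the same way to Example 5 of [JHDF15]. Theorems 1 and 2 of that paper therefore need a further hypothesis; the bound on $\mu_{k'k''}$ in their proof omits the linear term of Bernstein's inequality.

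In (A2), the tiny communities contribute $e^{-\Omega(\sqrt L)}$ and the large ones $n^{1-(1-\epsilon)\alpha+o(1)}$. Thus our Theorem 1 applies when $\alpha>1$, and Theorem 3 excludes recovery when $\alpha<1$.

**Example 2.** The sum in (A2) is at most $\sum_{2^j\ge\log L}2^{-j/2}=o(1)$. Condition (A1) holds because all sizes are $o(n/L)$, and the background has $\rho_0=0$.

**Example 3.** Here (A2) reads $n\pi_1^{1-\epsilon}\to0$. If $n_1>n^{1/2-\epsilon/8}$, this forces $\rho_1\ge(1+\epsilon)L$. So (A4) holds with $c=1$.
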